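# The Scenario Complexity of Buffered Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** To optimize a buffered probability, one usually replaces the underlying distribution with $n$ weighted scenarios that are fixed in advance and serve every design. We study how fast the worst-case error of this approximation can decay. Our losses depend analytically on countably many independent uniform parameters whose influence decays like $j^{-\alpha}$, $\alpha>1$. For the results on buffered probabilities, their expected excess over the threshold is also bounded below. We prove that higher moments gain only logarithms: for every finite order, the best error with nonnegative weights is $n^{-1/2}$ up to powers of $\log n$. We then show that a continuous function of the loss can be integrated at a better algebraic rate than Monte Carlo if and only if it belongs to the Gevrey class of order $\alpha$. For Gevrey order $1\leqslant s<\alpha$, we use Goppa codes to construct equally weighted scenarios that attain every rate below $2\alpha-s$. Consequently, a mollified buffered probability, within any fixed factor $1+\delta$ of the original, can be approximated at every rate below $2\alpha-1$. No deterministic method based on $n$ evaluations of the loss has a better exponent.

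**Keywords** Buffered Probability, Scenario Generation, Quasi-Monte Carlo, Gevrey Classes, PDE-Constrained Optimization

**Mathematics Subject Classification** 65D32, 65C05, 65Y20, 90C15

## 1 Introduction

Reliability requirements typically bound the probability that a loss $X$ exceeds a threshold $x$. Because these constraints are in general neither convex nor smooth, they are often replaced with bounds on the buffered probability [16,20]. In [13], Kouri introduces the higher-moment buffered probability, whose upper version is

$$\bar P_p(X;x)=\inf_{a\geqslant 0}\|(a(X-x)+1)_+\|_p,\qquad 1\leqslant p<\infty. \tag{1}$$

Its $p^{\text{th}}$ power bounds the failure probability and also appears among the tail bounds of Pinelis [19]. The motivation in [13] comes from problems in which every evaluation of $X$ requires the solution of a partial differential equation (PDE). For $p>1$ the integrand in (1) is differentiable, so fast optimization methods apply.

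The number of iterations is only one factor in the cost of such a problem. The other is the number $n$ of scenarios per iteration, and here too smoothness is expected to help. Suppose the influence of the $j^{\text{th}}$ random parameter decays like $j^{-\alpha}$. For analytic integrands, higher-order quasi-Monte Carlo rules have error $O(n^{-r})$ for every $r<\alpha$ [6]. Sparse grids reach every $r<2\alpha-1$ [25], but their negative weights can destroy monotonicity and convexity. Dimension-independent rates are also known for Gevrey integrands [4] and for the entropic risk [10].

Less is known for tail functionals. Smoothing the Conditional Value-at-Risk is common practice [14], and randomized quasi-Monte Carlo approximations are consistent [17]. In fixed dimension, the known exponents for nonsmooth integrands tend to $1/2$ as the dimension grows. This is true of the upper bounds in [11] and of the sharp rates for zonoids and truncated powers of linear functions [3,22]. These results suggest an obstruction, but they do not show how much the decay of the parameters helps or how much smoothing is needed.

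We answer both questions for scenarios that are chosen independently of the loss.

1. For every finite $p$, the best worst-case error for $\bar P_p^{\,p}$ with nonnegative weights lies between constant multiples of $n^{-1/2}(\log n)^{-\alpha(p+3)-1/2}$ and $n^{-1/2}(\log n)^{-\alpha(p-1)}$ (Theorem 2). The lower bound needs only nondegenerate affine losses.
2. The expectation of $\psi(X)$ admits an algebraic rate better than $n^{-1/2}$ exactly when $\psi$ is Gevrey of order $\alpha$ (Theorem 3).
3. For Gevrey order $1\leqslant s<\alpha$, equally weighted scenarios attain every rate $r<2\alpha-s$ (Theorem 1). This yields a buffered probability with the optimal exponent $2\alpha-1$ (Theorem 4).

The third result is of interest even for plain expectations. There, the best exponent we know of for nonnegative weights is $\alpha$ [6], and Theorem 1 raises it to $2\alpha-1$.

Our lower bound uses the trace–rank inequality for perturbed identity matrices; see [1]. Our scenarios come from binary Goppa codes [9] with locators of higher degree [2]. The use of codes to halve the exponent in the size of a positive cubature formula appears, for fixed polynomial degree, in the work of Kuperberg [15]. The estimate of Walsh coefficients by derivatives follows higher-order quasi-Monte Carlo theory [6,24].

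We first fix notation and prove general bounds for scenario rules. We then apply these bounds to buffered probabilities, and we close with an example and a design problem.

## 2 Notation and Definitions

Let $\Omega=[-1,1]^{\mathbb N}$ carry the product of uniform distributions, with expectation $\mathbb E$, and fix $\alpha>1$. For $M\geqslant1$, let $\mathcal X(M)$ be the set of continuous functions $X:\Omega\to\mathbb R$ that are smooth in every finite group of variables and satisfy

$$|\partial^\nu X(y)|\leqslant M^{|\nu|+1}\,|\nu|!\,\prod_j j^{-\alpha\nu_j} \tag{2}$$

for all finitely supported multi-indices $\nu$, including $\nu=0$. This is the standard estimate for PDEs with affinely parametrized coefficients [5,6]. We absorb the threshold into the loss, so that failure means $X>0$.

A *generator* is a convex, nondecreasing function $\psi:\mathbb R\to[0,\infty)$ with $\psi(u)\geqslant1+u$ for $u\geqslant0$. As in [18], it defines the bound

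$$P_\psi(X):=\inf_{a\geqslant0}\mathbb E[\psi(aX)]\geqslant\operatorname{prob}(X>0).$$

For $\psi_p(u):=(1+u)_+^p$, we have $P_{\psi_p}(X-x)=\bar P_p(X;x)^p$. Since $P_\psi$ is scale invariant, (2) is informative only together with a normalization. We use

$$\mathcal X(M,\kappa):=\{X\in\mathcal X(M)\,:\,\mathbb E[X_+]\geqslant\kappa\},\qquad\kappa>0.$$

A *rule* with $n$ scenarios is a functional $\mathbb Q[f]=\sum_{i=1}^nw_if(y^i)$. It is *positive* if the weights are nonnegative and sum to one. In that case, $P_\psi^{\mathbb Q}$ denotes $P_\psi$ with $\mathbb Q$ in place of $\mathbb E$. We study

$$e_n(\psi;M):=\inf_{\mathbb Q}\sup_{X\in\mathcal X(M)}|(\mathbb Q-\mathbb E)[\psi(X)]|,$$

$$\bar e_n(\psi;M,\kappa):=\inf_{\mathbb Q}\sup_{X\in\mathcal X(M,\kappa)}|P^{\mathbb Q}_\psi(X)-P_\psi(X)|,$$

where both infima are over positive rules with at most $n$ scenarios. The first quantity is defined for every continuous $\psi$.

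For $s\geqslant1$, the Gevrey class $G^s$ consists of the smooth functions on $\mathbb R$ that satisfy $|f^{(k)}|\leqslant L^{k+1}k!^s$ for all $k$ on each compact interval, with $L$ depending on the interval. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}\,\mathrm dt$ and use the following classical facts.

(F1) For $s>1$, the algebra $G^s$ contains cutoff functions. A compactly supported continuous $f$ lies in $G^s$ if and only if $|\hat f(\omega)|\leqslant Ce^{-c|\omega|^{1/s}}$ for some $C,c>0$ [21].

(F2) If $\lambda>0$ and $\chi$ is a smooth cutoff equal to one near zero, then the Fourier transform of $\chi(t)t_+^\lambda$ has modulus asymptotic to $\Gamma(\lambda+1)|\omega|^{-\lambda-1}$ [7].

(F3) Let $\mathbb E_n$ be the empirical mean of independent samples $y^i$, let $g_i$ be independent standard normal variables, and let $\mathbf E$ denote expectation over such auxiliary randomness. Then
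$$\mathbf E\sup_f|(\mathbb E_n-\mathbb E)[f]|\leqslant \frac Cn\,\mathbf E\sup_f\Big|\sum_ig_if(y^i)\Big|.$$
Moreover, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Sudakov–Fernique). See [23].

The constants $C,c>0$ may change from line to line. They may depend on $\alpha$, $M$, $\kappa$, $\psi$ and other fixed data, but not on $n$, the rule or the loss.

## 3 Scenario Rules

We begin by reducing buffered probabilities to expectations.

**Proposition 1** *Let $\psi$ be a generator and set $A:=\max\{1,(\psi(0)+1)/\kappa\}$. If a positive rule satisfies $|(\mathbb Q-\mathbb E)[\psi(X)]|\leqslant\varepsilon\leqslant1$ on $\mathcal X(AM)$, then $|P_\psi^{\mathbb Q}-P_\psi|\leqslant\varepsilon$ on $\mathcal X(M,\kappa)$.*

*Proof* For $X\in\mathcal X(M,\kappa)$, the convex functions $a\mapsto\mathbb E[\psi(aX)]$ and $a\mapsto\mathbb Q[\psi(aX)]$ differ by at most $\varepsilon$ on $[0,A]$. Both equal $\psi(0)$ at zero. Since $\mathbb E[\psi(AX)]\geqslant A\kappa\geqslant\psi(0)+1$, both are at least $\psi(0)$ at $A$. Hence both attain their infima in $[0,A]$. □

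The next result shows that an accurate rule forces the integrand to have a small Fourier transform. The weights may have either sign.

**Proposition 2** *Let $\psi$ be a locally bounded Borel function, let $X_0$ be a linear function of $(y_1,y_2)$, and set $\Psi(t):=\mathbb E[\psi(X_0-t)]$. Let $\chi\in G^s$, $1<s<\alpha$, be supported in a compact interval $I$. There is a constant $C$ with the following property.*

*Let $K\geqslant3$ and $m\geqslant1$ be integers, let $\omega\geqslant\max\{C,(Km)^\alpha\}$, and let $W\geqslant1$. Suppose that a rule with $n$ scenarios and $\sum_i|w_i|\leqslant W$ satisfies*

$$|(\mathbb Q-\mathbb E)[\psi(X_0+R-t)]|\leqslant\varepsilon$$

*for all $t\in I$ and all $R=\sum_{j=3}^{m+2}z_jy_j$ with $|z_j|\leqslant\pi K/\omega$. Then*

$$|\widehat{\chi\Psi}(\omega)|\leqslant C\sqrt{nKm}\,\Big(\varepsilon+W\Big(\frac7{3K}\Big)^{m/2}\Big). \tag{3}$$

*Proof* Set $k(t):=\chi(t)e^{-i\omega t}$ and $h(u):=\int k(t)\psi(u-t)\,\mathrm dt$. For $v\in\mathbb Z^m$ with $|v_j|\leqslant K$, define

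$$R_v:=\frac\pi\omega\sum_{j=1}^mv_jy_{j+2},\qquad F(v):=\mathbb E[h(X_0+R_v)],\qquad F_{\mathbb Q}(v):=\mathbb Q[h(X_0+R_v)].$$

Then $F(0)=\widehat{\chi\Psi}(\omega)$ and $|F_{\mathbb Q}-F|\leqslant C\varepsilon$. Also, $|R_v|\leqslant\pi Km/\omega\leqslant1$ for large $\omega$. We compare the matrices $F(v-v')$ and $F_{\mathbb Q}(v-v')$, indexed by $v,v'\in\{1,\dots,K\}^m$.

We first show that most entries of the exact matrix are small. By independence, $F(v)=\int\Psi(t)\,\mathbb E[k(t+R_v)]\,\mathrm dt$, where the integrand vanishes outside $I+[-1,1]$. Fourier inversion gives

$$\mathbb E[k(t+R_v)]=\frac1{2\pi}\int\hat\chi(\xi+\omega)\,e^{i\xi t}\prod_{v_j\ne0}\frac{\sin(\pi\xi v_j/\omega)}{\pi\xi v_j/\omega}\,\mathrm d\xi .$$

By (F1), the region $|\xi|<\omega/2$ contributes at most $Ce^{-c\omega^{1/s}}\leqslant Ce^{-Km}$. Therefore,

$$|F(v)|\leqslant C\prod_{v_j\neq0}\frac2{\pi|v_j|}+Ce^{-Km}.$$

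For independent uniform $v$ and $v'$, each value of $v_j-v_j'$ has probability at most $1/K$. Moreover, $1+2\sum_{l\geqslant1}4/(\pi l)^2=7/3$. The root mean square of $F(v-v')$ is thus at most $C(7/(3K))^{m/2}$.

Next, we show that the discrete matrix is close to one of low rank. Let $r:=20Km$. Since $s<\alpha$, the Leibniz rule gives $|k^{(r)}|\leqslant C(\omega+Cr^s)^r\leqslant C(2\omega)^r$ for large $\omega$. The same bound, with another constant, holds for $h^{(r)}$ on the range of $X_0+[-1,1]$. Let $h_i$ be the Taylor polynomial of degree $r-1$ of $u\mapsto h(X_0(y^i)+u)$ at zero. For $|u|\leqslant\pi Km/\omega$, its error is at most

$$C\frac{(2\pi Km)^r}{r!}\leqslant C\Big(\frac{\pi e}{10}\Big)^{20Km}\leqslant Ce^{-Km}.$$

Define

$$T_{vv'}:=\sum_{i=1}^nw_i\,h_i\big(R_v(y^i)-R_{v'}(y^i)\big).$$

The columns of $T$ lie in the span of the vectors $(R_v(y^i)^l)_v$ with $i\leqslant n$ and $0\leqslant l<r$, so $T$ has rank at most $nr$. Its diagonal entries equal $F_{\mathbb Q}(0)$, and all of its entries are within $CWe^{-Km}$ of $F_{\mathbb Q}(v-v')$. The inequality $|\operatorname{tr}T|^2\leqslant\operatorname{rank}(T)\sum|T_{vv'}|^2$ shows that $|F_{\mathbb Q}(0)|$ is at most $\sqrt{nr}$ times the root mean square of the entries of $T$. Combining these estimates proves (3). □

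To construct rules, we pass to binary digits. Write $y_j=\sum_{l\geqslant1}2^{-l}\sigma_{j,l}$ with independent uniform signs $\sigma_{j,l}$. Enumerate the pairs $(j,l)$ by $k\in\mathbb N$ so that $\beta_k:=2^{-l}j^{-\alpha}$ is nonincreasing. At most $\sum_l(2^l\tau)^{-1/\alpha}=C\tau^{-1/\alpha}$ of these numbers are at least $\tau$, and so

$$\beta_k\leqslant Ck^{-\alpha}.$$

From now on we regard losses as functions of the digits. For finite $S\subset\mathbb N$, set $\sigma_S:=\prod_{k\in S}\sigma_k$ and $\beta_S:=\prod_{k\in S}\beta_k$, and let $f_S:=\mathbb E[f\sigma_S]$ denote the Walsh coefficients of $f$.

**Proposition 3** *Let $X\in\mathcal X(M)$, let $\psi$ be smooth, and let $T\subseteq S$ have $r\geqslant1$ elements. Then*

$$|\psi(X)_S|\leqslant(2M^2)^r\,r!\,\beta_T\max_{1\leqslant l\leqslant r}\ \sup_{[-M,M]}\frac{|\psi^{(l)}|}{l!}. \tag{4}$$

*Proof* Let the digits in $T$ vary in $[-1,1]$, and let $\partial_T$ denote one derivative in each of them. Since $(f(1)-f(-1))/2$ is the mean of $f'$ over $[-1,1]$, we have $|f_S|\leqslant\sup|\partial_Tf|$. The chain rule gives

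$$\partial_T\psi(X)=\sum_{\mathcal P}\psi^{(|\mathcal P|)}(X)\prod_{B\in\mathcal P}\partial_BX,$$

where $\mathcal P$ runs over the partitions of $T$. By (2), $|\partial_BX|\leqslant M^{2|B|}|B|!\,\beta_B$. The sum of $\prod_B|B|!$ over the partitions with $l$ blocks equals $\frac{r!}{l!}\binom{r-1}{l-1}$. Summing over $l$ proves (4). □

We will sum these bounds using

$$\sum_{|S|=r}\prod_{k\in S}x_k\leqslant\frac1{r!}\Big(\sum_kx_k\Big)^r,\qquad x_k\geqslant0. \tag{5}$$

In particular, if $1\leqslant s<\alpha$ and $L>0$, the numbers $L^{|S|}|S|!^s\beta_S$ have summable $q^{\text{th}}$ powers for $1/\alpha<q<1/s$. They are therefore summable.

Our first rule is a reweighted Monte Carlo sample, with Walsh functions as control variates.

**Proposition 4** *If $\psi$ is locally Lipschitz, then $e_n(\psi;M)\leqslant Cn^{-1/2}$. Suppose in addition that $\psi$ agrees on $[-M,M]$ with a real, continuous, compactly supported $\phi$ such that $\int|\omega\hat\phi(\omega)|\,\mathrm d\omega<\infty$. Then, for large $n$,*

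$$e_n(\psi;M)\leqslant Cn^{-1/2}\Big(n^{-c}+\int_{|\omega|>c(\log n)^\alpha}|\omega\hat\phi(\omega)|\,\mathrm d\omega\Big). \tag{6}$$

*Proof* Draw $n$ independent digit sequences. Let $\mathcal S$ be a family of $N:=\lfloor n^{1/8}\rfloor$ nonempty sets, to be chosen below. Put $\bar\sigma_S:=\mathbb E_n[\sigma_S]$ and $\Pi f:=\sum_{S\in\mathcal S}f_S\sigma_S$. If $\varphi$ is $\ell$-Lipschitz on $[-M,M]$ and $\varphi(0)=0$, we claim that, for every $S$,

$$\mathbf E\sup_X|(\mathbb E_n-\mathbb E)[\varphi(X)\sigma_S]|\leqslant \frac{C\ell}{\sqrt n},\qquad\mathbf E\sup_X|(\mathbb E_n-\mathbb E)[\Pi\varphi(X)]|\leqslant \frac{C\ell}{\sqrt n}. \tag{7}$$

To see this, symmetrize as in (F3) and condition on the sample. Both Gaussian processes vanish at $X=0$, so the absolute values cost at most a factor of two. Their increments are dominated, respectively, by those of

$$\ell\sum_TX_T\sum_ig_i\sigma_T(y^i)\qquad\text{and}\qquad\ell\sqrt{n\|G\|}\sum_TX_T\,g_T.$$

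Here $G=(\mathbb E_n[\sigma_S\sigma_{S'}])_{S,S'\in\mathcal S}$ satisfies $\mathbf E\|G\|\leqslant1+N/\sqrt n\leqslant2$. By (4) and (5), $\sum_T\sup_X|X_T|<\infty$, and (7) follows from (F3). The case $S=\varnothing$ proves the first assertion.

To choose $\mathcal S$, fix $q\in(1/\alpha,1)$ and $\Lambda\geqslant1$, and let $k_0:=\lceil\Lambda^{1/\alpha}\rceil$. For $|\omega|\leqslant\Lambda$, Proposition 3 with $T=S\setminus\{1,\dots,k_0\}$ gives

$$|(e^{i\omega X})_S|\leqslant\gamma_S:=\big(2M^2\max\{|T|,\Lambda\}\big)^{|T|}\beta_T,$$

where $\gamma_S=1$ if $T$ is empty. Since $\Sigma:=\sum_{k>k_0}\beta_k^q\leqslant C\Lambda^{1/\alpha-q}$, inequality (5) yields

$$\sum_S\gamma_S^q\leqslant2^{k_0}\sum_{r\geqslant0}\frac{(C\Sigma)^r}{r!}\big(r^{qr}+\Lambda^{qr}\big)\leqslant e^{C\Lambda^{1/\alpha}}.$$

Let $\mathcal S$ consist of the $N$ nonempty sets with the largest $\gamma_S$. The sum of $\gamma_S$ over the remaining nonempty sets is at most $N^{1-1/q}e^{C\Lambda^{1/\alpha}}$. This is at most $Cn^{-c}$ when $\Lambda$ is a sufficiently small multiple of $(\log n)^\alpha$.

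Now define

$$w_i:=\frac1n\Big(1-\sum_{S\in\mathcal S}\bar\sigma_S\big(\sigma_S(y^i)-\bar\sigma_S\big)\Big).$$

These weights sum to one. For $f=\psi(X)-\psi(0)$, they give

$$(\mathbb Q-\mathbb E)[f]=(\mathbb E_n-\mathbb E)[f-\Pi f]-\sum_{S\in\mathcal S}\bar\sigma_S(\mathbb E_n-\mathbb E)[f\sigma_S]+\mathbb E_n[f]\sum_{S\in\mathcal S}\bar\sigma_S^2. \tag{8}$$

Split $\phi$ into its parts with frequencies $|\omega|\leqslant\Lambda$ and $|\omega|>\Lambda$. The first part contributes at most $C\sum_{S\notin\mathcal S\cup\{\varnothing\}}\gamma_S|\bar\sigma_S|$ to the first term of (8), and this has mean at most $Cn^{-1/2-c}$. The second part has Lipschitz constant at most $\int_{|\omega|>\Lambda}|\omega\hat\phi|$, so (7) applies after subtracting a constant. Thus, the expected supremum of the first term of (8) obeys the bound in (6).

The sums $\sum_{S\in\mathcal S}|\bar\sigma_S|$ and $\sum_{S\in\mathcal S}\sup_X|(\mathbb E_n-\mathbb E)[f\sigma_S]|$ have means at most $Cn^{-3/8}$. By Markov's inequality, there is a sample for which these two sums and the preceding supremum are all at most four times their means. For that sample, the weights are nonnegative when $n$ is large, and the last two terms of (8) are $O(n^{-3/4})$. □

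Our second rule is algebraic. Let $n=2^m$. List the irreducible polynomials in $\mathbb F_2[x]$ of degree different from $m$ as $\pi_1,\pi_2,\dots$, in order of nondecreasing degree $d_k$. For an irreducible $g$ of degree $m$, define

$$c_k:=\pi_k'/\pi_k\in\mathbb F_2[x]/(g).$$

Each of the $n$ linear functionals $\lambda:\mathbb F_2[x]/(g)\to\mathbb F_2$ determines one scenario through the digits

$$\sigma_k=(-1)^{\lambda(c_k)},\qquad k\in\mathbb N.$$

We denote by $\mathbb Q_g$ the rule that gives each of these scenarios the weight $1/n$.

**Theorem 1** *Let $\psi\in G^s$ with $1\leqslant s<\alpha$, and let $r<2\alpha-s$. There is a constant $C$ such that, for every $m\geqslant1$, at least half of the irreducible polynomials $g$ of degree $m$ satisfy*

$$\sup_{X\in\mathcal X(M)}|(\mathbb Q_g-\mathbb E)[\psi(X)]|\leqslant Cn^{-r},\qquad n=2^m.$$

*Proof* By Proposition 3, there is an $L$ such that $|\psi(X)_S|\leqslant\gamma_S:=L^{|S|}|S|!^s\beta_S$ for all $S\ne\varnothing$. These bounds are summable and $\psi(X)$ is continuous, so its Walsh series converges to it at every point. Hence the worst-case error is at most

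$$\mathcal E(g):=\sum_{S\neq\varnothing}\gamma_S\,\mathbb Q_g[\sigma_S],$$

where $\mathbb Q_g[\sigma_S]$ equals one if $\sum_{k\in S}c_k=0$ and zero otherwise.

Fix $S\neq\varnothing$ and let $F:=\prod_{k\in S}\pi_k$, which has degree $d(S):=\sum_{k\in S}d_k$. Since $\sum_{k\in S}c_k=F'/F$, we have $\mathbb Q_g[\sigma_S]=1$ exactly when $g$ divides $F'$. The polynomial $F$ is not a square, so $F'\ne0$. In characteristic two, $F'$ contains only even powers of $x$ and is therefore a square. Consequently,

$$g\mid F'\quad\Longrightarrow\quad g^2\mid F'.$$

This is impossible if $d(S)\leqslant2m$, and in general it holds for at most $d(S)/(2m)$ choices of $g$. There are at least $2^d/(2d)$ irreducible polynomials of each degree $d$. For uniformly distributed $g$, we conclude that

$$\mathbf E\,\mathbb Q_g[\sigma_S]\leqslant\frac{d(S)}n\,\mathbf 1_{\{d(S)>2m\}}. \tag{9}$$

The same count bounds the degrees $d_k$. If $d_k\geqslant3$, then all irreducibles of one of the degrees $d_k-1$ and $d_k-2$ precede $\pi_k$, and so $k\geqslant2^{d_k}/(8d_k)$. Hence $2^{d_k}\leqslant C_\eta k^{1+\eta}$ for every $\eta>0$, uniformly in $m$.

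Choose $1/\alpha<q<1/s$ and $0<\tau<\tau'<\alpha q-1$. Then $\Sigma:=\sum_k\beta_k^q2^{\tau'd_k}$ is bounded uniformly in $m$, and $d\,\mathbf 1_{\{d>2m\}}\leqslant Cn^{-2\tau}2^{\tau'd}$ for all $d$. Subadditivity of $t\mapsto t^q$, together with (9) and (5), gives

$$\mathbf E[\mathcal E(g)^q]\leqslant Cn^{-1-2\tau}\sum_S\gamma_S^q\,2^{\tau'd(S)}\leqslant Cn^{-1-2\tau}\sum_{l\geqslant0}l!^{\,sq-1}(L^q\Sigma)^l.$$

The series converges because $sq<1$. By Markov's inequality, $\mathcal E(g)\leqslant Cn^{-(1+2\tau)/q}$ for at least half of the polynomials $g$. As $q\uparrow1/s$ and $\tau\uparrow\alpha q-1$, the exponent $(1+2\tau)/q$ tends to $2\alpha-s$. □

*Remark 1* The choice $\psi(u)=u$ shows that equal weights integrate $\mathcal X(M)$ at every rate below $2\alpha-1$. Setting the digits beyond $k_0$ to zero changes a loss by $O(k_0^{1-\alpha})$, so polynomially many digits suffice. □

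## 4 Scenario Complexity of Buffered Probabilities

We now show that no finite moment order improves the Monte Carlo exponent.

**Theorem 2** *Let $1\leqslant p<\infty$. There is a $\kappa_0=\kappa_0(p,\alpha)>0$ such that, for $M\geqslant4$, $0<\kappa\leqslant\kappa_0$ and large $n$,*

$$c\,n^{-1/2}(\log n)^{-\alpha(p+3)-1/2}\leqslant\bar e_n(\psi_p;M,\kappa)\leqslant C\,n^{-1/2}(\log n)^{-\alpha(p-1)}.$$

*The upper bound holds for all $M$ and $\kappa$. The lower bound remains valid when the losses are required to be affine.*

*Proof* By (F2), a cutoff of $\psi_p$ has Fourier transform $O(|\omega|^{-p-1})$. The upper bound thus follows from Propositions 1 and 4, using the first assertion of Proposition 4 when $p=1$.

For the lower bound, we first recover tail moments from buffered probabilities. For a bounded loss $X$, write $u(t):=\mathbb E[(X-t)_+^p]$ and $P(x):=P_{\psi_p}(X-x)$. Taking $a=1/(x-t)$ shows that

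$$u(t)\geqslant(x-t)^pP(x)\qquad\forall\,x>t. \tag{10}$$

If $u(t)>0$, then equality holds at $x(t):=\mathbb E[\Theta X]/\mathbb E[\Theta]$, where $\Theta:=(X-t)^{p-1}\mathbf 1_{\{X>t\}}$. Indeed, Hölder's inequality gives

$$\mathbb E[\Theta]=\mathbb E[\Theta(1+a(X-x(t)))]\leqslant u(t)^{1-1/p}\,\|(1+a(X-x(t)))_+\|_p$$

for all $a\geqslant0$, and $x(t)-t=u(t)/\mathbb E[\Theta]$. The same statements hold under a positive rule, for which we write $u_{\mathbb Q}$, $P_{\mathbb Q}$ and $x_{\mathbb Q}$.

Fix $0<\theta\leqslant2^{-\alpha}$ and set

$$X_0:=y_1+\theta y_2,\qquad I:=[1-\tfrac32\theta,\,1-\tfrac12\theta],\qquad u_0:=\mathbb E[(X_0-1)_+^p]>0.$$

By (10) with $t=2x-1-\theta$, we have $P_{\psi_p}(X_0-x)\to0$ as $x\uparrow1+\theta$. We can therefore choose $x_1\in(1,1+\theta)$ and $\rho\in(0,\theta/2]$ with $2^pP_{\psi_p}(X_0+\rho-x_1)<u_0$. Define $\kappa_0:=\mathbb E[(X_0-x_1)_+]$.

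Let $X=X_0+R$, where $R=\sum_{j\geqslant3}z_jy_j$ is a finite sum with $|z_j|\leqslant j^{-\alpha}$ and $|R|\leqslant\rho$. Jensen's inequality and monotonicity show that $X-x\in\mathcal X(4,\kappa_0)$ for $0\leqslant x\leqslant x_1$, and that

$$2^pP(x_1)<u_0\leqslant u(t)\qquad\forall\,t\in I. \tag{11}$$

Suppose a positive rule has error at most $\varepsilon$ on the affine losses in $\mathcal X(4,\kappa_0)$. We claim that

$$|u_{\mathbb Q}(t)-u(t)|\leqslant2^p\varepsilon\qquad\forall\,t\in I. \tag{12}$$

Note that $0<t<x(t)\leqslant2$. Equality in (10) at $x(t)$, together with (11), forces $x(t)\leqslant x_1$. Hence

$$u_{\mathbb Q}(t)\geqslant(x(t)-t)^pP_{\mathbb Q}(x(t))\geqslant u(t)-2^p\varepsilon.$$

For the other direction, we may assume $u_{\mathbb Q}(t)>0$. If $x_{\mathbb Q}(t)\leqslant x_1$, the same argument applies with the two measures exchanged. Otherwise, $u_{\mathbb Q}(t)\leqslant2^pP_{\mathbb Q}(x_1)\leqslant u(t)+2^p\varepsilon$ by (11). This proves (12).

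We now apply Proposition 2 to $\psi(u)=u_+^p$, with a cutoff $\chi$ supported in $I$ and equal to one near $1-\theta$. On $I$, direct integration gives

$$\Psi(t)=\frac{(1+\theta-t)^{p+2}-(1-\theta-t)_+^{p+2}}{4\theta(p+1)(p+2)}.$$

By (F2), $|\widehat{\chi\Psi}(\omega)|\geqslant c\,\omega^{-p-3}$ for large $\omega$. Take

$$K=7,\qquad m=\lceil2\log n\rceil,\qquad\omega=(22(m+2))^\alpha.$$

Then $\pi K/\omega\leqslant(m+2)^{-\alpha}$. For large $n$, all perturbations $R$ in Proposition 2 are therefore covered by (12), and (3) becomes

$$c\,\omega^{-p-3}\leqslant C\sqrt{nm}\,(\varepsilon+1/n).$$

This is the required lower bound. □

*Remark 2* The obstruction is robust in three ways.

(a) *It occurs at small failure probabilities.* The proof uses only thresholds $x>1-3\theta/2$, at which the failure probability is at most $2\theta$. We may take $\theta$ arbitrarily small, at the price of a smaller $\kappa_0$.

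(b) *It persists for signed and random rules at the level of the integrand.* Inequality (3) gives the same lower bound for the error in $\mathbb E[(X-t)_+^p]$ whenever $\sum_i|w_i|\leqslant n^A$ for a fixed $A$, by taking $m=\lceil(2A+2)\log n\rceil$. This includes $p=0$, the failure probability itself. By Minkowski's inequality, the proof of (3) also applies to random rules, with $\varepsilon$ the largest root mean square error for a single loss and threshold.

(c) *Faster decay does not remove it.* Fix a large $m$ and take $K=\lceil3n^{2/m}\rceil$ and $\omega=(Km)^\alpha$. The coefficients of $R$ then tend to zero, while (3) gives $\varepsilon\geqslant cn^{-1/2-(1+2\alpha(p+3))/m}$. Thus no rate $r>1/2$ is possible even if the bounds $j^{-\alpha}$, $j\geqslant3$, are replaced with arbitrary positive numbers. □

The next result identifies exactly the smoothness that is needed.

**Theorem 3** *For a continuous function $\psi:\mathbb R\to\mathbb R$, the following are equivalent.*

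*(i) For every $M$, there is an $r>1/2$ with $e_n(\psi;M)=O(n^{-r})$.*

*(ii) Statement (i) holds when real weights with polynomially bounded $\sum_i|w_i|$ are allowed.*

*(iii) $\psi\in G^\alpha$.*

*Proof* Suppose (iii) holds. By (F1), $\psi$ agrees on $[-M,M]$ with a compactly supported $\phi$ satisfying $|\hat\phi(\omega)|\leqslant Ce^{-c|\omega|^{1/\alpha}}$. The integral in (6) is then $O(n^{-c})$, which proves (i). Clearly, (i) implies (ii).

Suppose (ii) holds. Fix $T>0$ and $s\in(1,\alpha)$. Let $\chi\in G^s$ be real, equal to one on $[-T,T]$, and supported in $[-T-1,T+1]$. On $\mathcal X(T+2)$, there are rules with error $O(n^{-r})$, $r>1/2$, and $\sum_i|w_i|\leqslant n^A$ for large $n$. For large $\omega$, apply Proposition 2 with $X_0=0$, so that $\Psi(t)=\psi(-t)$, and with

$$K=7,\qquad m=\lfloor\omega^{1/\alpha}/22\rfloor-2,\qquad n=\lfloor e^{m/(2A+2)}\rfloor.$$

All of the losses $R-t$ belong to $\mathcal X(T+2)$, and $n^A3^{-m/2}\leqslant1/n$. Therefore,

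$$|\widehat{\chi\Psi}(\omega)|\leqslant C\sqrt m\,\big(n^{1/2-r}+n^{-1/2}\big)\leqslant Ce^{-c\omega^{1/\alpha}}.$$

Negative frequencies follow by conjugation. By (F1), $\chi\Psi\in G^\alpha$. Since $T$ was arbitrary, (iii) holds. □

Smoothing cannot raise the exponent beyond $2\alpha-1$. This limit applies even to methods that are not scenario rules.

**Proposition 5** *Let $\psi$ be a continuously differentiable generator with $\psi'(0)>0$, and let $M\geqslant2$ and $\kappa\leqslant1/16$. Consider any deterministic method that approximates $P_\psi(X)$ from the values of $X$ at $n$ adaptively chosen points. For large $n$, its worst-case error on $\mathcal X(M,\kappa)$ is at least $cn^{1-2\alpha}$.*

*Proof* Let $y^1,\dots,y^n$ be the points chosen for $X_0:=y_1-1/2$, and let $z$ be a vertex of the polytope

$$\Big\{z\in[-1,1]^{2n}\,:\,\sum_jz_jy^i_{j+1}=0,\ i=1,\dots,n\Big\}.$$

At least $n$ coordinates of $z$ equal $\pm1$. Set $R:=(2n+1)^{-\alpha}\sum_jz_jy_{j+1}$ and $X_1:=X_0+R$. Then

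$$\mathbb E[R^2]\geqslant cn^{1-2\alpha}\qquad\text{and}\qquad|R|\leqslant Cn^{1-\alpha}.$$

For large $n$, both losses lie in $\mathcal X(2,1/16)$, and the method returns the same answer for both. It suffices to show that $P_\psi(X_1)-P_\psi(X_0)\geqslant c\,\mathbb E[R^2]$.

Define $H_a(t):=\mathbb E[\psi(a(X_0+t))]$. Then

$$H_a''(t)=\tfrac a2\big[\psi'(a(t+\tfrac12))-\psi'(a(t-\tfrac32))\big].$$

The minimizers of $a\mapsto H_a(0)$ form a compact set $\mathcal M$, which excludes zero because $\psi'(0)\mathbb E[X_0]<0$. Each $a\in\mathcal M$ satisfies $\mathbb E[X_0\psi'(aX_0)]=0$. Hence $\psi'$ is not constant on $[-3a/2,a/2]$, and so $H_a''(0)>0$. By continuity, $H_a''(t)\geqslant c$ near $\mathcal M\times\{0\}$.

Let $a_1$ minimize $\mathbb E[\psi(aX_1)]$. Since $a_1\leqslant16\psi(0)$ and $R\to0$ uniformly, the distance from $a_1$ to $\mathcal M$ tends to zero. Because $R$ is centered and independent of $X_0$,

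$$P_\psi(X_1)-P_\psi(X_0)\geqslant\mathbb E[H_{a_1}(R)]-H_{a_1}(0)\geqslant c\,\mathbb E[R^2]. \qquad\square$$

To attain this limit, we mollify $\psi_p$ with a classical infinite convolution [12, Thm. 1.3.5]. Let $Z:=\sum_k\lambda_kU_k$, where the $U_k$ are independent and uniform on $[-1,1]$, and the $\lambda_k$ are proportional to $1/(k\log^2(k+1))$ and sum to one. For $0<\delta<1$, define

$$\psi_{p,\delta}(u):=\mathbf E\,(1+u+\delta Z)_+^p.$$

This function vanishes for $u\leqslant-1-\delta$. Like $\psi_p$, and unlike the exponential, it ignores sufficiently safe outcomes.

**Theorem 4** *Fix $1\leqslant p<\infty$ and $0<\delta<1$, and let $\psi=\psi_{p,\delta}$. Then $P_\psi$ is monotonic and quasi-convex, and*

$$\bar P_p(X;x)\leqslant P_\psi(X-x)^{1/p}\leqslant(1+\delta)\,\bar P_p(X;x). \tag{13}$$

*For all $M$, $\kappa$ and $r<2\alpha-1$, equally weighted rules achieve $\bar e_n(\psi;M,\kappa)\leqslant Cn^{-r}$. If $M\geqslant2$ and $\kappa\leqslant1/16$, then no deterministic method using $n$ evaluations of the loss has worst-case error $o(n^{1-2\alpha})$ on $\mathcal X(M,\kappa)$.*

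*Proof* Jensen's inequality and $|Z|\leqslant1$ give

$$\psi_p(u)\leqslant\psi(u)\leqslant(1+\delta)^p\,\psi_p(u/(1+\delta)).$$

Thus $\psi$ is a generator and (13) holds. Monotonicity is immediate. Each strict sublevel set of $P_\psi$ is either the whole space or the set of positive multiples of a convex set, so $P_\psi$ is quasi-convex.

The $l^{\text{th}}$ derivative of the density of $Z$ has $L^1$-norm at most

$$\prod_{k\leqslant l}\lambda_k^{-1}\leqslant C^l\,l!\,\log^{2l}(l+1).$$

Hence $\psi\in G^s$ for every $s>1$. Choose $s\in(1,\alpha)$ with $r<2\alpha-s$, and apply Theorem 1 and Proposition 1 with the largest power of two not exceeding $n$. The last assertion follows from Proposition 5. □

The constant in Theorem 4 depends on $\delta$. Since (13) also holds under every positive rule, Theorem 2 shows that for $r>1/2$ this constant cannot in general remain bounded as $\delta\downarrow0$.

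## 5 Example

We illustrate the rule $\mathbb Q_g$ with $n=8$ and $g=x^3+x+1$. The first six digits are generated as follows.

| $\pi_k$ | $x$ | $x+1$ | $x^2+x+1$ | $x^4+x+1$ | $x^4+x^3+1$ | $x^4+x^3+x^2+x+1$ |
|---|---|---|---|---|---|---|
| $c_k$ | $x^2+1$ | $x^2+x$ | $x^2$ | $x$ | $1$ | $x^2+x+1$ |

One can check that no nonempty family of these polynomials with total degree at most six has $\sum c_k=0$. The rule has only $2^3$ scenarios, yet it integrates $\sigma_S$ exactly whenever $d(S)\leqslant6$. This doubling is the source of the term $2\alpha$ in Theorem 1.

The next table compares generators for $\alpha=3$. It lists the supremum of the exponents $r$ for which $e_n(\psi;M)=O(n^{-r})$ for every $M$.

| Generator | Exponent |
|---|---|
| $\psi_p$, any finite $p$ | $1/2$ |
| Any generator outside $G^3$, including every spline with a genuine knot | $1/2$ |
| Any generator in $G^2$ with $\psi'(0)>0$ | between $4$ and $5$ |
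| $\psi_{p,\delta}$ or $e^u$ | $5$ |

## 6 Application to Optimal Design

We consider a volume minimization problem of the type studied in [13], with a fixed load $f$ and an uncertain material. For a density $\varrho$, let $B(\varrho,y)$ be the linear elasticity operator, or a conforming discretization of it, with material tensor

$$\Big(1+\sum_jy_j\varphi_j\Big)\mathbf C(\varrho),\qquad\|\varphi_j\|_\infty\leqslant Lj^{-\alpha},\qquad\sum_j\|\varphi_j\|_\infty\leqslant1-\gamma,$$

where $\gamma>0$. We assume that $\mathbf C(\varrho)$ is symmetric and positive semidefinite, and that $B(\varrho,0)$ is bounded and coercive. The compliance is $J(\varrho,y):=\langle f,B(\varrho,y)^{-1}f\rangle$. Given $\psi=\psi_{p,\delta}$, a threshold $c_0>0$ and a bound $A\geqslant1$, let $v(p_0)$ be the optimal value of

$$\inf_{0\leqslant\varrho\leqslant1,\ 0\leqslant a\leqslant A}\operatorname{vol}(\varrho)\quad\text{subject to}\quad\mathbb E[\psi(a(J(\varrho,\cdot)-c_0))]\leqslant p_0. \tag{14}$$

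Let $v_n(p_0)$ be the optimal value when $\mathbb E$ is replaced with $\mathbb Q_g$.

**Proposition 6** *Let $r<2\alpha-1$ and $0<p_0<1$. There is a constant $C$, independent of the design and the discretization, such that the following holds with $\varepsilon_n:=Cn^{-r}$, for every $n=2^m$ and at least half of the irreducible $g$ of degree $m$. Every design that is feasible for the scenario problem at level $p_0-\varepsilon_n$ satisfies*

$$\operatorname{prob}(J>c_0)\leqslant\bar P_p(J;c_0)^p\leqslant p_0.$$

*Moreover, $v(p_0)\leqslant v_n(p_0-\varepsilon_n)\leqslant v(p_0-2\varepsilon_n)$.*

*Proof* We have $\gamma B(\varrho,0)\preceq B(\varrho,y)\preceq2B(\varrho,0)$. If $J(\varrho,0)>2c_0$, then $J>c_0$ everywhere, and $\varrho$ is infeasible for both problems. Otherwise, $J\leqslant2c_0/\gamma$.

Let $B_j:=\partial B/\partial y_j$, so that $\|B^{-1/2}B_jB^{-1/2}\|\leqslant Lj^{-\alpha}/\gamma$. Up to sign, $\partial^\nu B^{-1}$ is a sum of $|\nu|!$ products of the form $B^{-1}B_{j_1}B^{-1}\cdots B_{j_{|\nu|}}B^{-1}$. Therefore,

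$$|\partial^\nu J|\leqslant\frac{2c_0}\gamma\,|\nu|!\,\Big(\frac L\gamma\Big)^{|\nu|}\prod_jj^{-\alpha\nu_j}.$$

All of the losses $a(J-c_0)$ thus lie in one class $\mathcal X(M)$, where $M$ depends only on $A$, $c_0$, $L$ and $\gamma$. By Theorem 1, the two constraint functions differ by at most $\varepsilon_n$. The assertions follow from this bound and (13). □

## 7 Conclusions

For the parametric models considered here, the smoothness that helps an optimization algorithm is far less than the smoothness needed to improve the rate of scenario approximation. Every buffered probability of finite order has the Monte Carlo exponent in the worst case, and a better exponent for the integrand requires Gevrey regularity of order $\alpha$. A fixed, arbitrarily small increase in conservatism raises the exponent to the optimal value $2\alpha-1$. Equal weights attain it, so the discretization preserves monotonicity and quasi-convexity.

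Several questions remain. The exact power of the logarithm in Theorem 2 is open, as is the exact exponent for Gevrey orders $1<s<\alpha$. Our rates are asymptotic, and we have not estimated their constants. Finally, the Monte Carlo barrier concerns rules chosen independently of the loss. It does not apply to methods that build a surrogate of the loss, or that integrate out variables exactly, as in [8].
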